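\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\del}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\pf}{\noindent{\bf Proof.~}}
\newcommand{\finpf}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\bigbreak}

\begin{document}
\begin{center}
{\large\sc Subdifferential stability without sum rules:\\
a strict hierarchy for the Dini--Hadamard subdifferential}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
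The basic principles of fuzzy subdifferential calculus are known to be
equivalent when they are required on a class of Banach spaces closed under
products. We prove that on a single space they are not equivalent, even for the
Dini--Hadamard subdifferential, and that the sum rules form an infinite strict
hierarchy. For each $k\ge1$ we first construct a Banach space on which this
subdifferential is trustworthy, is stable under Wijsman convergence, and obeys
the fuzzy sum rule for $k$ lower semicontinuous functions. We then construct on
the same space $k+1$ Lipschitz functions whose sum attains its minimum, although
their subgradients, taken at arbitrary points, always add up to a functional of
norm at least one. For $k=1$, the extremal principle and the comparison
principle for Hamilton--Jacobi equations fail as well.

\medbreak\noindent
\textbf{Keywords:} trustworthiness, fuzzy sum rule, Dini--Hadamard
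subdifferential, Wijsman convergence, minimal usco, extremal principle.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 49J52, 49J53, 46B26, 49L25.

\section{Introduction}
A subdifferential $\del$ is \textit{trustworthy} on a Banach space $X$
\cite{Iof12,Las18} if it can handle one lower semicontinuous (lsc) function
together with a convex one:
\medbreak\noindent
(R1) \textit{Fuzzy minimization rule.} Whenever $f$ is lsc, $\varphi$ is convex
and Lipschitz, and $f+\varphi$ has a finite local minimum at $z$, one can find
$x_n^*\in\del f(x_n)$ and $y_n^*\in\del\varphi(y_n)$ with $x_n\to_f z$,
$y_n\to z$ and $\|x_n^*+y_n^*\|\to0$.
\medbreak\noindent
For calculus one needs several nonconvex functions. Recall that lsc functions
$f_1,\ldots,f_k$, finite at $z$, have a \textit{uniform local minimum} at $z$
if, for some $\lambda>0$,
\begin{equation}\label{unifmin}
\sum f_i(z)=\sup_{\delta>0}\,\inf\Big\{\sum f_i(x_i):
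x_i\in B_\lambda(z),\ \|x_i-x_j\|\le\delta\Big\}.
\end{equation}
For Lipschitz functions this just says that $z$ is a local minimizer of the sum.
\medbreak\noindent
(S$_k$) \textit{Fuzzy sum rule for $k$ functions.} Whenever $f_1,\ldots,f_k$
have a uniform local minimum at $z$, one can find
$x_{i,n}^*\in\del f_i(x_{i,n})$ with $x_{i,n}\to_{f_i}z$ and
$\|\sum_i x_{i,n}^*\|\to0$.
\medbreak
Lassonde \cite[Theorem 6.2]{Las18} proved that (R1) on $X$ gives the stability
of subdifferentials under Wijsman convergence on $X$. He then obtained the sum
rules as instances of stability, assuming (R1) on a class of spaces
\textit{closed under Cartesian products} \cite[Theorem 7.2]{Las18}.
Equivalences between such principles go back to Zhu \cite{Zhu98}, Ioffe
\cite{Iof98} and Lassonde \cite{Las01}; see also \cite{Iof12}. They explain why
the word trustworthiness, which first referred to a sum rule \cite{Iof83}, can
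now refer to (R1). The assumption on products is invisible in the classical
examples, because the Asplund spaces \cite{Fab89} and the spaces with a smooth
norm or bump \cite{BP87,DGZ93} form classes closed under products.

Does the equivalence hold on a given space? Does the rule for two functions at
least imply the rule for three? Both answers are negative for the
Dini--Hadamard subdifferential $\del_H$.

\begin{theorem}\label{main}
For every integer $k\ge1$ there is a Banach space $X$ with the following
properties.
\smallbreak
{\rm (a)} The subdifferential $\del_H$ is trustworthy on $X,X^2,\ldots,X^k$,
and it satisfies {\rm (S$_1$)}, \dots, {\rm (S$_k$)} on $X$.
\smallbreak
{\rm (b)} There are Lipschitz functions $f_0,\ldots,f_k:X\to\R$, vanishing at
$0$, such that $f_0+\cdots+f_k\ge0$ on $X$ and
$$
\|x_0^*+\cdots+x_k^*\|\ge1
\quad\text{for all } x_0,\ldots,x_k\in X \text{ and all }
x_i^*\in\del_Hf_i(x_i).
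$$
In particular, {\rm (S$_{k+1}$)} fails on $X$.
\end{theorem}

To our knowledge, these rules had not been separated before for any of the
classical subdifferentials. The construction needs no axiom beyond ZFC.

Part (a) is proved in Sections \ref{trust} and \ref{space}. The space is built
by a vector-valued version of the method that Moors and Somasundaram
\cite{MS06}, following Kalenda \cite{Kal02}, used to obtain a G\^ateaux
differentiability space which is not weak Asplund. The threshold comes from
linear algebra: in $\R^{k+1}$, some nonzero vector is orthogonal to any $k$
given vectors, but none is orthogonal to all $k+1$ coordinate vectors. Part (b)
is proved in Sections \ref{nested}--\ref{failure}. The difficulty there is to
detect this obstruction in $X$ itself, by means of subgradients taken at $k+1$
unrelated points. Consequences are drawn in Section \ref{conseq}.

\medbreak
{\it Notation.} Banach spaces are real, finite products carry the max norm, and
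$\N=\{1,2,\ldots\}$. Lsc functions take values in $\R\cup\{\infty\}$, and
$x_n\to_fz$ abbreviates $(x_n,f(x_n))\to(z,f(z))$. The closed ball with center
$z$ and radius $\lambda$ is $B_\lambda(z)$. The function $\one_S$ equals $1$ on
$S$ and $0$ elsewhere. If $f(x)$ is finite, we put
$$
df(x;v):=\liminf_{t\downarrow0,\ v'\to v}\frac{f(x+tv')-f(x)}{t},\qquad
\del_Hf(x):=\{x^*: x^*\le df(x;\cdot)\},
$$
and otherwise $\del_Hf(x):=\emptyset$. If $f$ is $L$-Lipschitz, one may take
$v'=v$, and $df(x;\cdot)$ is $L$-Lipschitz. If $f$ is convex, $\del_Hf$ is the
subdifferential $\del f$ of convex analysis. Finally, $\T$ is the tree of finite
sequences in $\N$, including the empty one. We write $|s|$ for the length of
$s$, $sn$ for $s$ followed by $n$, and $\sigma|j$ for the first $j$ terms of a
sequence $\sigma$.

\section{Trustworthiness without smoothness}\label{trust}
Smooth variational principles are not available on the spaces we are going to
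construct. We replace them with a topological criterion.

A \textit{usco} is an upper semicontinuous set-valued map with nonempty compact
values. It is \textit{minimal} if its graph contains the graph of no other usco
with the same domain. The following facts are standard; see
\cite[Chapters 3 and 5]{Fab97}.

\begin{fact}\label{usco}
Let $\Gamma$ be a usco from a topological space $Z$ into a compact Hausdorff
space $Q$.
\smallbreak
{\rm (a)} $\Gamma$ contains a minimal usco.
\smallbreak
{\rm (b)} $\Gamma$ is minimal if and only if, for all open sets $O\subset Z$ and
$V\subset Q$ with $\Gamma(O)\cap V\ne\emptyset$, some nonempty open set
$O'\subset O$ satisfies $\Gamma(O')\subset V$. Minimality is preserved by
restriction to open or dense subspaces and by composition with continuous maps
on $Q$.
\smallbreak
{\rm (c)} Let $\Gamma$ be minimal and $Z$ be a Baire space. If $Q$ is
metrizable, or is a weak$^*$ compact subset of the dual of an Asplund space,
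then $\Gamma$ is single-valued on a residual set.
\end{fact}

We say that a Banach space $E$ has property (WS) if every usco from a nonempty
completely metrizable space into a weak$^*$ compact subset of $E^*$ contains a
usco which is single-valued at some point. In Kalenda's terminology, the dual
ball is \textit{weakly Stegall}; see \cite{MS06}.

\begin{theorem}\label{criterion}
If $E$ has property {\rm (WS)}, then $\del_H$ is trustworthy on $E$.
\end{theorem}
\pf
Let $f$, $\varphi$, $z$ be as in (R1), and let $z$ minimize $f+\varphi$ on
$B:=B_\lambda(z)$. The conclusion is local, so we may set $f=\infty$ outside
$B$. Then $f$ is bounded below.

Let $\mathcal C$ be the set of convex functions $E\to\R$ which are bounded on
bounded sets. Such functions are Lipschitz on bounded sets, and $\mathcal C$ is
completely metrizable for uniform convergence on bounded sets. The function
$m(\psi):=\inf(f+\psi)$ is continuous on $\mathcal C$. Hence
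$$
Z:=\{(x,\psi)\in B\times\mathcal C: f(x)+\psi(x)\le m(\psi)\}
$$
is closed, and $f(x)=m(\psi)-\psi(x)$ is continuous on $Z$. The map
$(x,\psi)\mapsto\del\psi(x)$ is a locally bounded weak$^*$ usco on $Z$. Let $O$
be an open neighborhood of $(z,\varphi)$ in $Z$ on which it is bounded. By (WS),
its restriction to $O$ contains a usco $\Gamma$ with $\Gamma(x,\psi)=\{\ell\}$
for some $(x,\psi)\in O$. We claim that
\begin{equation}\label{claim}
-\ell\in\del_Hf(x).
\end{equation}

Otherwise there are $v\in E$ and $c\in\R$ with $\ell(v)<c<-df(x;v)$. Choose
$\gamma>0$, $t_n\downarrow0$ and $v_n\to v$ with
$f(x+t_nv_n)\le f(x)-(c+\gamma)t_n$, and put
$$
\psi_n(y):=\min_{0\le\tau\le t_n}\big(\psi(y-\tau v)+c\tau\big).
$$
Then $\psi_n\to\psi$ in $\mathcal C$, and for large $n$,
$$
(f+\psi_n)(x+t_nv_n)\le f(x)-\gamma t_n+\psi(x+t_n(v_n-v))<m(\psi).
$$
Since $m(\psi_n)\to m(\psi)$, Ekeland's principle gives $\eps_n\to0$ and
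$y_n\to x$ such that $(f+\psi_n)(y_n)<m(\psi)$ and
$$
z_n:=(y_n,\ \psi_n+\eps_n\|\cdot-y_n\|)\in Z.
$$
Clearly $z_n\to(x,\psi)$. Let $\tau_n$ realize the minimum defining
$\psi_n(y_n)$. It is positive, because $(f+\psi)(y_n)\ge m(\psi)$. From
$$
\psi_n(y_n-\tau_nv)\le\psi(y_n-\tau_nv)=\psi_n(y_n)-c\tau_n
$$
we see that every element of $\del\psi_n(y_n)$ is at least $c$ at $v$. So every
element of $\Gamma(z_n)$ is at least $c-\eps_n\|v\|$ at $v$. As $\ell(v)<c$,
this contradicts the upper semicontinuity of $\Gamma$, and \eqref{claim} is
proved.

Let $\eps\in(0,1)$. If $O$ is small enough, then $\|x-z\|<\eps$,
$|f(x)-f(z)|<\eps$, and $|\psi-\varphi|\le\eps^2/2$ on $B_1(x)$. Since
$\ell\in\del\psi(x)$, the point $x$ minimizes $\varphi-\ell$ on $B_1(x)$ up to
$\eps^2$. By Ekeland's principle again, there are $y\in B_\eps(x)$ and
$y^*\in\del\varphi(y)$ with $\|y^*-\ell\|\le\eps$. Together with \eqref{claim},
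this proves (R1).
\finpf

The minimization along a segment in this proof is a device familiar from mean
value inequalities \cite{CL94}. We also need the usual decoupling argument
\cite{Las01,Las18}. We include it to record which power of $X$ it uses.

\begin{prop}\label{decouple}
If $\del_H$ is trustworthy on $X^k$, then it satisfies {\rm (S$_k$)} on $X$.
\end{prop}
\pf
Decrease $\lambda$ in \eqref{unifmin} so that each $f_i$ is bounded below on
$B_\lambda(z)$. On $X^k$ put $F(x):=\sum f_i(x_i)$ and
$\varphi_n(x):=n\sum\|x_i-x_1\|$, and let $\hat z:=(z,\ldots,z)$. By
\eqref{unifmin}, the infimum of $F+\varphi_n$ on $B_\lambda(\hat z)$ tends to
$F(\hat z)$. Ekeland's principle gives $\eps_n\to0$ and $z_n\to\hat z$, with
$F(z_n)\le F(\hat z)$, such that $z_n$ is a local minimizer of
$F+\varphi_n+\eps_n\|\cdot-z_n\|$ for large $n$.

By (R1) there are $x_n\to\hat z$, with $\limsup F(x_n)\le F(\hat z)$, and
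$x_n^*\in\del_HF(x_n)$ whose distance to the range of $-\del\varphi_n$ tends to
$0$. The components satisfy $x_{i,n}^*\in\del_Hf_i(x_{i,n})$. Subgradients of
$\varphi_n$ vanish on the diagonal, so $\|\sum_ix^*_{i,n}\|\to0$. Lower
semicontinuity of all the $f_i$ gives $f_i(x_{i,n})\to f_i(z)$.
\finpf

\section{A space with $k$ trustworthy powers}\label{space}
Fix $k\ge1$ from now on, and put
$$
I:=\{0,\ldots,k\},\qquad K:=\{0,1\}^\N,\qquad P:=K^I.
$$
We write $|\cdot|$ for the max norm on $\R^I$, and $\mathcal M$ for the space of
$\R^I$-valued Borel measures on $P$, with the weak$^*$ topology of
$C(P,\R^I)^*$. Our space will contain functions on $P$ which may be
discontinuous at a point $p$, but only in one direction $e(p)$. We begin by
choosing these directions.

\begin{lem}\label{field}
There is a map $e:P\to\R^I$, with $|e(p)|=1$ for all $p$, having the following
property. Let $\Delta$ be homeomorphic to $K$. Let $z\mapsto\gamma^r_z$,
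$r=1,\ldots,k$, be continuous maps from $\Delta$ to $\mathcal M$, and let
$t_n:\Delta_n\to P$, $n\in\N$, be continuous injections defined on open subsets
of $\Delta$. Then there is $z\in\Delta$ such that
$$
\la\gamma_z^r(\{p\}),e(p)\ra=0
\quad\text{for all } r \text{ and all } p\in\{t_n(z): z\in\Delta_n\}.
$$
\end{lem}
\pf
We may take $\Delta=K$. There are $\mathfrak c=2^{\aleph_0}$ systems
$((\gamma^r),(t_n))$. Enumerate them by the ordinals below $\mathfrak c$ and
treat them in turn, defining $e$ at countably many points each time.

When a given system is reached, $e$ has been defined on a set $A$ of
cardinality less than $\mathfrak c$. Since the $t_n$ are injective,
$\bigcup_nt_n^{-1}(A)$ also has cardinality less than $\mathfrak c$. Choose
$z\in K$ outside this set. At each point $p$ of the form $t_n(z)$, let $e(p)$ be
a vector of norm one orthogonal to the $k$ vectors
$\gamma^r_z(\{p\})\in\R^{k+1}$. At the end, choose $e(p)$ of norm one
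arbitrarily at the remaining points.
\finpf

After changing the sign of $e(p)$ if necessary, we can fix an index
$\iota(p)\in I$ with
\begin{equation}\label{iota}
e_{\iota(p)}(p)=1.
\end{equation}

Next we choose the shape of the discontinuities. Fix an injection $\nu$ of $\T$
into the \textit{even} positive integers. Let $p\in P$ and $i:=\iota(p)$. Write
$P=K\times K^{I\setminus\{i\}}$ and $p=(a,b)$, where $a=p_i$. Let $D_n(a)$ be the
set of points of $K$ which first differ from $a$ at place $n$. Let $N_l(b)$ be
the set of points of $K^{I\setminus\{i\}}$ whose coordinates all agree with
those of $b$ in the first $l$ places. For $\sigma\in\N^\N$, define
\begin{equation}\label{defR}
R(p,\sigma):=\bigcup_{l\ge1}D_{\nu(\sigma|l)}(a)\times N_l(b).
\end{equation}
The pieces of this union are clopen and converge to $p$. Therefore
$\one_{R(p,\sigma)}$ is continuous at every point other than $p$.

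Let $A_p\subset\ell_\infty(P)$ be the closed linear span of the functions
$\one_{R(p,\sigma)}$, $\sigma\in\N^\N$, and of the characteristic functions of
all their pieces. Distinct pieces are disjoint, so the latter functions span a
copy of $c_0$. Distinct $\sigma$ have only finitely many pieces in common, so
the quotient is $c_0(\N^\N)$, as in the Johnson--Lindenstrauss construction
\cite{JL74}. Being Asplund is a three-space property \cite{NP75}, hence
\textit{$A_p$ is an Asplund space}.

Let $W$ be the closed linear span in $\ell_\infty(P,\R^I)$ of $C(P,\R^I)$ and of
all the functions $\one_{R(p,\sigma)}\,e(p)$, $p\in P$, $\sigma\in\N^\N$. Each
$w\in W$ has at most countably many points of discontinuity. The space of
Theorem \ref{main} is
\begin{equation}\label{defX}
X:=C(P,\R^I)\times W\times(\ell_1)^I.
\end{equation}

\begin{theorem}\label{WS}
The space $X^k$ has property {\rm (WS)}.
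\end{theorem}
\pf
Write $X^k=S\times W^k$ with $S$ separable. Let $Q$ be the set of all tuples
$q=(s^*,\Lambda^1,\ldots,\Lambda^k,\lambda)$, with $s^*\in S^*$,
$\Lambda^r\in\ell_\infty(P,\R^I)^*$ and $\lambda\in\ell_\infty(P)^*$, such that
$$
\|s^*\|\le1,\qquad \lambda\ge0,\qquad \lambda(1)\le k,\qquad
|\Lambda^r(w)|\le\lambda(|w|)\quad\text{for all } r,w.
$$
This set is weak$^*$ compact, and the restriction map $\pi:Q\to(X^k)^*$ is
weak$^*$ continuous. Its range contains the unit ball. To see this, extend the
$k$ functionals on $W$ by the Hahn--Banach theorem, write the extensions as
$\Lambda^r(w)=\sum_i\Lambda_i^r(w_i)$, and take
$\lambda=\sum_{r,i}|\Lambda^r_i|$.

Let $\Gamma_0$ be a usco from a nonempty complete metric space $Z$ into the unit
ball of $(X^k)^*$. Let $\Gamma$ be a minimal usco contained in the usco
$\pi^{-1}\circ\Gamma_0$. It suffices to find $z$ such that $\pi(\Gamma(z))$ is a
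singleton. Any isolated point will do, so we assume that $Z$ has none.

\medbreak
\textit{Step 1: reduction to atoms.}
By Fact \ref{usco}(c) there is a dense $G_\delta$ set $Z_0\subset Z$ such that,
for $z\in Z_0$, all $q\in\Gamma(z)$ have the same $s^*$ and the same
restrictions of $\Lambda^r$ and $\lambda$ to continuous functions. These
restrictions are measures $\gamma_z^r\in\mathcal M$ and $\mu_z\ge0$. They depend
continuously on $z\in Z_0$, and $|\la\gamma_z^r(A),e(p)\ra|\le\mu_z(A)$ for all
Borel sets $A$ and all $p$.

Say that $p\in P$ is \textit{settled} at $z\in Z_0$ if, for each $r$ and
$\sigma$, the number $\Lambda^r(\one_{R(p,\sigma)}e(p))$ is the same for all
$q\in\Gamma(z)$. We have to find $z$ at which every point is settled. If $C$ is
a clopen neighborhood of $p$, then $\one_{R(p,\sigma)\setminus C}$ is
continuous. So $p$ is settled at $z$ as soon as, for all $r$ and $\sigma$,
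\begin{equation}\label{settle}
\inf_C\ \sup_{q\in\Gamma(z)}\big|\Lambda^r(\one_{R(p,\sigma)\cap C}\,e(p))\big|=0,
\end{equation}
where $C$ ranges over such neighborhoods. The supremum is at most $\mu_z(C)$.
Hence only atoms of $\mu_z$ can fail to be settled.

\medbreak
\textit{Step 2: fixed and moving atoms.}
In this step and the next, topological notions refer to $Z_0$. Enumerate all
pairs $(C_n,\eta_n)$ with $C_n\subset P$ clopen and $\eta_n>0$ rational. Put
$$
F_n:=\{z\in Z_0:\mu_z(\{p\})\ge\eta_n\text{ for some }p\in C_n\},\qquad
O_n:=\{z\in\operatorname{int}F_n:\mu_z(C_n)<2\eta_n\}.
$$
The function $(z,p)\mapsto\mu_z(\{p\})$ is upper semicontinuous, so $F_n$ is
closed. For $z$ in the open set $O_n$ there is exactly one atom $t_n(z)\in C_n$
of mass at least $\eta_n$. The map $t_n:O_n\to C_n$ has closed graph, so it is
continuous. Let $O_n'$ be the set of points of $O_n$ near which $t_n$ is
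constant, and let $O_n'':=O_n\setminus\overline{O_n'}$. On $O_n''$ the fibers of
$t_n$ are nowhere dense.

The set $O_n'$ is the disjoint union of the open sets $O_n'\cap t_n^{-1}(p)$,
$p\in P$. On each of them, compose $\Gamma$ with the continuous map which sends
$q$ to the functional $u\mapsto\Lambda^r(u\,e(p))$ on the Asplund space $A_p$.
By Fact \ref{usco}(c), $p$ is settled outside a meager subset of
$O_n'\cap t_n^{-1}(p)$. Since these open sets are disjoint, $t_n(z)$ is settled
at $z$ for all $z\in O_n'$ outside a meager set. Choose a dense $G_\delta$ set
$Z_1\subset Z_0$ which misses, for every $n$, this meager set and the boundaries
of $F_n$ and $O_n'$.

\medbreak
\textit{Step 3: if $z\in Z_1$ and $p$ is not settled at $z$, then $p=t_n(z)$ for
some $n$ with $z\in O_n''$, and $\la\gamma_z^r(\{p\}),e(p)\ra\ne0$ for some $r$.}

By Step 1, $p$ is an atom of $\mu_z$. Given $\theta>0$, choose $n$ with
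$$
p\in C_n,\qquad \eta_n\le\mu_z(\{p\}),\qquad
\mu_z(C_n)<\min\{2\eta_n,\ \eta_n+\theta\}.
$$
Then $z\in F_n$, so $z\in O_n$ and $t_n(z)=p$. As $p$ is not settled,
$z\notin O_n'$, and therefore $z\in O_n''$.

Suppose that $\la\gamma_z^r(\{p\}),e(p)\ra=0$ for all $r$. Then
$|\la\gamma_z^r(C_n),e(p)\ra|\le\mu_z(C_n\setminus\{p\})<\theta$. So $z$ has an
open neighborhood $O\subset O_n''$ on which
$$
\mu_{z'}(C_n)<\eta_n+\theta,\qquad
|\la\gamma^r_{z'}(C_n),e(p)\ra|<\theta\quad(r=1,\ldots,k).
$$
Fix $\sigma$ and put $R:=R(p,\sigma)\cap C_n$. Let $z'\in O$ be such that
$t_n(z')\ne p$. The function $\one_R$ equals a constant $c\in\{0,1\}$ on a
clopen neighborhood $C'\subset C_n$ of $t_n(z')$. Hence, for $q\in\Gamma(z')$,
$$
|\Lambda^r(\one_R\,e(p))|\le c\,|\Lambda^r(\one_{C_n}e(p))|
+\mu_{z'}(C_n\setminus C')\le2\theta.
$$
Such points $z'$ are dense in $O$. By Fact \ref{usco}(b), the bound $2\theta$
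holds for all $q\in\Gamma(O)$, in particular on $\Gamma(z)$. Since $\theta$ is
arbitrary, \eqref{settle} holds and $p$ is settled, a contradiction.

\medbreak
\textit{Step 4: conclusion.}
The space $Z_1$ is completely metrizable and has no isolated points. Each of the
sets
$$
\{(z,z')\in(O_n''\cap Z_1)^2: t_n(z)=t_n(z')\}
$$
is nowhere dense in $Z_1^2$. By Mycielski's theorem \cite{Myc64}, $Z_1$ contains
a homeomorphic copy $\Delta$ of $K$ such that no pair of distinct points of
$\Delta$ lies in any of these sets. (Separability is not needed: build a dyadic
scheme of closed balls in which, at level $m$, the products of distinct balls
miss the first $m$ sets.) Thus $t_n$ is injective on
$\Delta_n:=\Delta\cap O_n''$. Let $z\in\Delta$ be given by Lemma \ref{field}. By
Step 3, every point of $P$ is settled at $z$.
\finpf

\noindent{\bf Proof of Theorem \ref{main}(a).}
For $j\le k$, the dual of $X^j$ embeds weak$^*$ homeomorphically into the dual
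of $X^k$. So $X^j$ has property (WS) by Theorem \ref{WS}. Apply Theorem
\ref{criterion} and Proposition \ref{decouple}.
\finpf

\section{Lipschitz realization of nested infima}\label{nested}
The functions in Theorem \ref{main}(b) will come from an infinite sequence of
minimizations, none of which need be attained. The next lemma restores
attainment by adding a variable $y\in\ell_1$. At each point, either the new
function decreases at unit rate in $y$, or an almost optimal choice has been
made at every stage.

\begin{lem}\label{encode}
Let $U$ be a Banach space, and let $g_s:U\to\R$, $s\in\T$, be functions with a
common Lipschitz constant such that $g_s=\inf_ng_{sn}$ for all $s$. There is a
Lipschitz function $G:U\times\ell_1\to\R$ with
\begin{equation}\label{close}
\big|G(u,y)-g_\emptyset(u)-\|y\|\big|\le1,
\end{equation}
such that at each point $(u,y)$ one of the following holds:
\smallbreak
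{\rm (i)} $dG((u,y);(0,y'))\le-1$ for some $y'$ with $\|y'\|=1$;
\smallbreak
{\rm (ii)} there is $\zeta\in\N^\N$ such that, for all $j\ge0$ and all
$u'\in U$,
$$
g_{\zeta|j}(u)\le G(u,y)\qquad\text{and}\qquad
G(u',y)\le g_{\zeta|j}(u')+4^{-j}.
$$
\end{lem}
\pf
Put $r_1:=1/8$ and, for $j\ge1$,
$$
b_j:=2^{-j-1}r_j,\qquad r_{j+1}:=b_j/3,\qquad M_j:=2-2^{1-j}.
$$
Then $r_{j+1}\le r_j/12$, $1\le M_j\uparrow2$, and $(M_{j+1}-M_j)r_j=2b_j\le r_j$.
Identify $\ell_1$ with $\ell_1(\T)$. For a finite or infinite sequence $\tau$,
let $y_\tau$ have coordinate $r_j$ at each initial segment $\tau|j$, $j\ge1$,
and $0$ elsewhere.

For $t=sn\in\T$ of length $j$, and for $\zeta\in\N^\N$, define
\begin{align*}
c_t(u)&:=2\Big(b_j-\min_{m<n}\big(g_{sm}(u)-g_s(u)\big)\Big)^+
\qquad(c_t:=0\text{ if }n=1),\\
h_t(u,y)&:=g_t(u)+c_t(u)+b_j+M_j\|y-y_t\|,\\
h_\zeta(u,y)&:=\sup_l g_{\zeta|l}(u)+2\|y-y_\zeta\|.
\end{align*}
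Apart from those $h_\zeta$ which are identically $\infty$, these functions have
a common Lipschitz constant. Let $G$ be the infimum of all the $h_t$ and
$h_\zeta$.

Given $u$ and a node $s$ of length $j-1$, let $s^+:=sn$, where $n$ is the first
integer with $g_{sn}(u)<g_s(u)+b_j$. Then $c_{s^+}(u)=0$, so for every $y$,
\begin{equation}\label{upper}
G(u,y)\le h_{s^+}(u,y)<g_s(u)+2b_j+M_j\big(\|y-y_s\|+r_j\big).
\end{equation}
With $s=\emptyset$ this gives the upper estimate in \eqref{close}. The lower one
holds because $g_t\ge g_\emptyset$ and $\|y_\tau\|\le1$. In particular $G$ is
finite and Lipschitz.

We claim that the infimum defining $G(u,y)$ is attained. Suppose not, and let
$(\tau_m)$ be a minimizing sequence of indices. No index occurs infinitely
often. Examining the first entries of the $\tau_m$, then the second entries, and
so on, we can pass to a subsequence of one of two kinds.

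In the first kind, there is $\zeta\in\N^\N$ such that $\tau_m$ extends $\zeta|m$
for all $m$. Then $y_{\tau_m}\to y_\zeta$ and
$h_{\tau_m}(u,y)\ge g_{\zeta|m}(u)+M_m\|y-y_{\tau_m}\|$. So the infimum is
attained at $\zeta$, contrary to our assumption.

In the second kind, there is a node $s$, say of length $j-1$, such that $\tau_m$
equals or extends $sn_m$ with $n_m\to\infty$. The vectors $y_{\tau_m}-y_s$ have
norm at least $r_j$, and their supports eventually miss each finite set. Hence
$$
\liminf_m\|y-y_{\tau_m}\|\ge\rho:=\|y-y_s\|+r_j.
$$
If $\tau_m=sn_m$ infinitely often, we use $\lim_n c_{sn}(u)=2b_j$. If not, we use
$M_{j+1}\rho\ge M_j\rho+2b_j$. Either way $G(u,y)\ge g_s(u)+2b_j+M_j\rho$, which
contradicts \eqref{upper}. The claim is proved.

Let $G(u,y)=h_\tau(u,y)$. If $y\ne y_\tau$, then (i) holds with
$y'=(y_\tau-y)/\|y_\tau-y\|$. Suppose that $y=y_\tau$. If $\tau$ had finite
length $j$, then \eqref{upper} with $s=\tau$ would give
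$$
G(u,y)<g_\tau(u)+3r_{j+1}=g_\tau(u)+b_j\le h_\tau(u,y).
$$
So $\tau=\zeta$ is infinite and $G(u,y)=\sup_jg_{\zeta|j}(u)$. Finally,
$\|y-y_{\zeta|j}\|\le2r_{j+1}$. Applying \eqref{upper} at $u'$ with $s=\zeta|j$,
we get $G(u',y)\le g_{\zeta|j}(u')+7r_{j+1}\le g_{\zeta|j}(u')+4^{-j}$. This is
(ii).
\finpf

\section{Minimax functions and their derivatives}\label{minimax}
In this section we fix $i\in I$ and write $P=K\times B$, where the first factor
is coordinate $i$ and $B:=K^{I\setminus\{i\}}$. We construct a substitute for
the function $u\mapsto\inf_a\sup_b u(a,b)$. Its derivatives will be measures
carried by a single fiber $\{a\}\times B$, and an atom of large mass will
produce a concave corner.

Let $U$ be the Banach space of bounded real functions on $P$ with at most
countably many points of discontinuity, under the sup norm. Call $a\in K$
\textit{regular} for $u\in U$ if $u$ is continuous at every point of
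$\{a\}\times B$. All but countably many $a$ are regular. If $a$ is regular, then
$u(a',\cdot)\to u(a,\cdot)$ uniformly as $a'\to a$, by compactness of $B$. For a
nonempty clopen set $V\subset K$, put
$$
J_V(u):=\sup_{p\in V\times B}\operatorname{osc}(u,p),
$$
where $\operatorname{osc}(u,p)$ is the infimum of the diameters of the images of
the neighborhoods of $p$. This is a seminorm, bounded by $2\|u\|$, which
vanishes on $C(P)$. Since the oscillation is upper semicontinuous in $p$, a
point $a$ is regular for $u$ if and only if $J_V(u)\to0$ as $V$ shrinks to $a$.

We first smooth the supremum over $B$. Enumerate the clopen subsets of $B$ as
$E_1,E_2,\ldots$, and for $\phi\in C(B)$ let
$$
\Phi(\phi):=\max_\mu\Big(\int\phi\,d\mu-\sum_m2^{-m}\mu(E_m)^2\Big),
$$
where $\mu$ ranges over the probability measures on $B$. The function $\Phi$ is
$1$-Lipschitz, and $\max\phi-1\le\Phi(\phi)\le\max\phi$. The expression being
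maximized is weak$^*$ continuous and strictly concave in $\mu$. So it has a
unique maximizer $\mu_\phi$, which depends continuously on $\phi$. For
$\xi\in C(B)$ we have
\begin{equation}\label{danskin}
\lim_{t\downarrow0}\frac{\Phi(\phi+t\xi)-\Phi(\phi)}{t}=\int\xi\,d\mu_\phi,
\end{equation}
because the quotient lies between $\int\xi\,d\mu_\phi$ and
$\int\xi\,d\mu_{\phi+t\xi}$.

For $u\in U$, put
$$
m_V(u):=\inf\{\Phi(u(a,\cdot)): a\in V\text{ is regular for }u\}.
$$
The function $a\mapsto\Phi(u(a,\cdot))$ is continuous on the set of regular
points, and nonempty open subsets of $K$ are uncountable. So discarding
countably many more points does not change the infimum. It follows that $m_V$ is
$1$-Lipschitz on $U$.

Fix a metric on $K$. We attach to each node $s\in\T$ of length $j$ a chain
$K=V_0\supset V_1\supset\cdots\supset V_j$ of nonempty clopen sets. The chains
of the nodes $sn$, $n\in\N$, are obtained by adding, in all possible ways, a
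nonempty clopen set $V_{j+1}\subset V_j$ of diameter at most $2^{-j}$. Define
$$
g_s(u):=m_{V_j}(u)+\sum_{l=1}^j2^{-l-4}J_{V_l}(u).
$$
These functions are $2$-Lipschitz, and $g_{sn}\ge g_s$. Shrinking $V_{j+1}$ to a
regular point which almost realizes $m_{V_j}(u)$ shows that
$g_s=\inf_ng_{sn}$. Let $G_i:U\times\ell_1\to\R$ be the function given by Lemma
\ref{encode}.

\begin{prop}\label{corner}
Let $(u,y)\in U\times\ell_1$ be a point at which alternative {\rm (i)} of Lemma
{\rm\ref{encode}} fails for $G_i$, and write $d(v):=dG_i((u,y);(v,0))$ for
$v\in U$. Then there are a point $a\in K$, regular for $u$, and a probability
measure $\mu$ carried by $\{a\}\times B$, with the following properties.
\smallbreak
{\rm (a)} $d(\xi)\le\int\xi\,d\mu$ for every $\xi\in C(P)$.
\smallbreak
{\rm (b)} If $\mu(\{p\})>1/2$ and $\iota(p)=i$, there is $\sigma\in\N^\N$ such
that, for every clopen neighborhood $C$ of $p$, the set $R:=R(p,\sigma)\cap C$
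satisfies
$$
d(\one_R)+d(-\one_R)\le-1/4.
$$
\end{prop}
\pf
Take $\zeta$ as in alternative (ii). Let $(V_j)$ be the corresponding chain and
$\{a\}:=\bigcap_jV_j$. We have
$$
g_{\zeta|j}(u)+2^{-j-5}J_{V_{j+1}}(u)\le g_{\zeta|(j+1)}(u)\le G_i(u,y)
\le g_{\zeta|j}(u)+4^{-j}.
$$
Thus $J_{V_j}(u)\to0$, and $a$ is regular for $u$. Put $\phi:=u(a,\cdot)$ and
$c:=\sum_{l\ge1}2^{-l-4}J_{V_l}(u)$. Let $\mu$ be $\mu_\phi$, regarded as a
measure on $\{a\}\times B$.

\smallbreak
(a) For $\xi\in C(P)$, the numbers $g_{\zeta|j}(u+\xi)$ converge to
$\Phi(\phi+\xi(a,\cdot))+c$. By (ii),
$$
G_i(u+\xi,y)\le\Phi(\phi+\xi(a,\cdot))+c,\qquad G_i(u,y)=\Phi(\phi)+c.
$$
Now (a) follows from \eqref{danskin}.

\smallbreak
(b) From (ii), the last equality, and the subadditivity of the $J_{V_l}$, we
obtain for all $v\in U$ and all $j$,
\begin{equation}\label{increment}
G_i(u+v,y)-G_i(u,y)\le m_{V_j}(u+v)-\Phi(\phi)+\tfrac1{16}J_K(v)+4^{-j}.
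\end{equation}
Write $p=(a,b)$. Since $\mu_\phi(N_l(b))>1/2$, formula \eqref{danskin} gives
$t_l\in(0,1/l)$ with
$$
\Phi(\phi-t_l\one_{N_l(b)})\le\Phi(\phi)-t_l/2.
$$
Choose $j_l$ so large that
$$
4^{-j_l}\le t_l/l,\qquad\|u(a',\cdot)-\phi\|\le t_l/l\quad\text{for all }a'\in V_{j_l}.
$$
Because $\nu$ is injective, we can choose $\sigma_1,\sigma_2,\ldots$
successively so that $D_{\nu(\sigma|l)}(a)\subset V_{j_l}$ for every $l$. Let
$C$ and $R$ be as in the statement. Note that $J_K(\one_R)\le1$, and that every
$a'\ne a$ is regular for $\one_R$.

For large $l$, the $l$-th piece of \eqref{defR} lies in $C$. Pick
$a'\in D_{\nu(\sigma|l)}(a)$ regular for $u$. The section of $R$ at $a'$ is
$N_l(b)$, so
$$
m_{V_{j_l}}(u-t_l\one_R)\le\Phi\big(u(a',\cdot)-t_l\one_{N_l(b)}\big)
\le\Phi(\phi)-t_l/2+t_l/l.
$$
Inserting this in \eqref{increment}, we get $d(-\one_R)\le-1/2+1/16$.

On the other hand, the sections of $R$ over the sets $D_n(a)$ with $n$ odd are
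empty, and these sets converge to $a$. So $m_{V_j}(u+t\one_R)\le\Phi(\phi)$ for
all $j$ and all $t>0$. Letting $j\to\infty$ in \eqref{increment}, we get
$d(\one_R)\le1/16$. Adding the two estimates proves (b).
\finpf

\section{Failure of the sum rule}\label{failure}
According to \eqref{defX}, we write the points of $X$ as $(x,w,y)$, with
components $x_i\in C(P)$, $w_i\in U$ and $y_i\in\ell_1$. Indices in $I$ are read
modulo $k+1$. For $i\in I$, define
\begin{align*}
H_i(x,y)&:=\min_{a\in K}\ \max_{p:\,p_i=a}\,(x_i-x_{i+1})(p)+\|y_i\|,\\
F_i(x,w,y)&:=G_i\big(x_i-x_{i+1}+\arctan w_i,\ y_i\big).
\end{align*}
If $a_i$ realizes the minimum in $H_i$ and $p=(a_0,\ldots,a_k)$, then
\begin{equation}\label{positive}
\sum_iH_i(x,y)\ge\sum_i(x_i-x_{i+1})(p)=0.
\end{equation}
The function $F_i$ is Lipschitz. By \eqref{close} and the bounds on $\Phi$, we
have $|F_i-H_i|\le2+\pi/2<4$.

To obtain an attained minimum, we combine rescaled copies of $F_i$. Put
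$\eta:=1/(4k^2(k+2))$ and
\begin{align*}
F_{i,m}(x,w,y)&:=2^{-m}\big(F_i(2^mx,w,2^my)+4\big)+\eta\,(1-1/m)\|x\|,\\
f_i&:=\inf_{m\ge1}F_{i,m}.
\end{align*}
The $F_{i,m}$ have a common Lipschitz constant. Since $H_i$ is positively
homogeneous,
\begin{equation}\label{squeeze}
0\le F_{i,m}-H_i-\eta\,(1-1/m)\|x\|\le2^{3-m}.
\end{equation}
So $f_i$ is Lipschitz and $H_i\le f_i\le H_i+\eta\|x\|$. In particular
$f_i(0)=0$, and $\sum_if_i\ge0$ by \eqref{positive}.

\begin{lem}\label{subgrad}
Let $(x^*,w^*,y^*)\in\del_Hf_i(x,w,y)$. Then $y_j^*=0$ for $j\ne i$. If
$\|y_i^*\|<1$, there are $a\in K$ and a probability measure $\mu$ carried by
$\{p\in P:p_i=a\}$ such that
\begin{gather}
\Big|x^*(\xi)-\int(\xi_i-\xi_{i+1})\,d\mu\Big|\le\eta\|\xi\|
\quad\text{for all }\xi\in C(P,\R^I),\label{tag}\\
\mu(\{p\})\le1/2\quad\text{for all } p \text{ with }\iota(p)=i.\label{noatom}
\end{gather}
\end{lem}
\pf
The first assertion holds because $f_i$ does not depend on $y_j$ for $j\ne i$.

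We check that $x\ne0$. Let $\xi_i$ be a continuous function of $p_i$ alone with
range $\{-1,1\}$, and let $\xi_j=0$ for $j\ne i$. For $t>0$,
$$
f_i(\pm t\xi,w,y)\le-t+\|y_i\|+\eta t=f_i(0,w,y)-(1-\eta)t.
$$
So $f_i$ has no subgradient at $(0,w,y)$.

Since $x\ne0$, \eqref{squeeze} shows that the numbers $F_{i,m}(x,w,y)$ converge
to $H_i(x,y)+\eta\|x\|$ and are eventually strictly below this limit. Their
infimum is therefore attained at some $m$, and
$(x^*,w^*,y^*)\in\del_HF_{i,m}(x,w,y)$. Put
$$
u:=2^m(x_i-x_{i+1})+\arctan w_i.
$$
If alternative (i) of Lemma \ref{encode} held for $G_i$ at $(u,2^my_i)$, we would
have $\|y_i^*\|\ge1$. So Proposition \ref{corner} applies at this point. Let
$a$, $\mu$ and $d$ be as there. Part (a) gives
$$
x^*(\xi)\le d(\xi_i-\xi_{i+1})+\eta\|\xi\|
\le\int(\xi_i-\xi_{i+1})\,d\mu+\eta\|\xi\|.
$$
Applied to $\xi$ and $-\xi$, this is \eqref{tag}.

Suppose that $\mu(\{p\})>1/2$ and $\iota(p)=i$. Since $p_i=a$ is regular for
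$u$, the function $w_i$ is continuous at $p$. So is $\omega:=1/(1+w_i^2)$. Let
$R=R(p,\sigma)\cap C$ be as in Proposition \ref{corner}(b). The function
$v:=\one_R\,e(p)$ belongs to $W$, because it differs from
$\one_{R(p,\sigma)}e(p)$ by a continuous function. By \eqref{iota},
$v_i=\one_R$. Moreover,
$$
\arctan(w_i\pm t\one_R)=\arctan w_i\pm t\,\omega\one_R+O(t^2)
\quad\text{uniformly on }P.
$$
Consequently $\pm w^*(v)\le2^{-m}d(\pm\omega\one_R)$. If $L$ is a Lipschitz
constant of $G_i$, it follows that
$$
0\le d(\omega\one_R)+d(-\omega\one_R)
\le-\omega(p)/4+2L\sup_C|\omega-\omega(p)|.
$$
The right-hand side is negative when $C$ is small. This contradiction proves
\eqref{noatom}.
\finpf

\noindent{\bf Proof of Theorem \ref{main}(b).}
Take a Dini--Hadamard subgradient of each $f_i$, at arbitrary points of $X$, and
suppose that their sum has norm less than $\eta$. Only the $i$-th subgradient
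can have a nonzero $y_i$-component, so this component has norm less than $1$.
Lemma \ref{subgrad} therefore provides a point $a_i$ and a measure $\mu_i$ for
each $i\in I$.

Add the $k+1$ estimates \eqref{tag} for a function $\xi$ whose only nonzero
component is $\xi_j$. The integrals add up to $\int\xi_j\,d(\mu_j-\mu_{j-1})$.
Hence $\|\mu_j-\mu_{j-1}\|\le(k+2)\eta$ in total variation, and so
$$
\|\mu_i-\mu_j\|\le k(k+2)\eta\qquad\text{for all } i,j\in I.
$$
The set $\{q\in P:q_j\ne a_j\}$ is null for $\mu_j$, so its $\mu_i$-measure is
at most $k(k+2)\eta$. Thus the point $p:=(a_0,\ldots,a_k)$ satisfies
$$
\mu_i(\{p\})\ge1-k^2(k+2)\eta=3/4\qquad\text{for every } i\in I.
$$
For $i=\iota(p)$ this contradicts \eqref{noatom}. So every sum of subgradients
has norm at least $\eta$, and the functions $f_i/\eta$ have the required
properties.
\finpf

\section{Consequences}\label{conseq}
Theorem \ref{main} and Proposition \ref{decouple} give the following at once.

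\begin{cor}
For every $k\ge1$ there is a Banach space $X$ such that $\del_H$ is trustworthy
on $X^k$ but not on $X^{k+1}$.
\end{cor}

The case $k=1$ separates stability from the principles that involve two
nonconvex objects. By a \textit{normal} to a closed set we mean a
Dini--Hadamard subgradient of its indicator function. For the equation
$u_t+H(D_xu)=0$ on $(0,\infty)\times X$, a function $u$ is a
\textit{supersolution} if $\tau+H(x^*)\ge0$ for all
$(\tau,x^*)\in\del_Hu(t,x)$. It is a \textit{subsolution} if $\tau+H(x^*)\le0$
for all $(\tau,x^*)\in-\del_H(-u)(t,x)$.

\begin{cor}\label{two}
There is a Banach space $X$ on which $\del_H$ is trustworthy, and hence stable
under Wijsman convergence in the sense of {\rm\cite[Theorem 6.2]{Las18}}, with
the following properties.
\smallbreak
{\rm (a)} The sum rules {\rm (R2)} and {\rm (R3)} of {\rm\cite{Las18}} fail on
$X$ for two Lipschitz functions. Thus closure under products cannot be dropped
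from {\rm\cite[Theorem 7.2]{Las18}}.
\smallbreak
{\rm (b)} The extremal principle fails in $X$. There are closed sets $A_0$,
$A_1$ which meet and can be made disjoint by arbitrarily small translations, and
a constant $c>0$, such that $\|n_0+n_1\|\ge c\,(\|n_0\|+\|n_1\|)$ for all
normals $n_i$ to $A_i$ at arbitrary points.
\smallbreak
{\rm (c)} The comparison principle fails on $X$. There are a bounded Lipschitz
Hamiltonian $H:X^*\to\R$, a Lipschitz subsolution $u$ and a Lipschitz
supersolution $v$ such that $u(0,\cdot)\le v(0,\cdot)$, but $u(t,0)>v(t,0)$ for
all $t>0$.
\end{cor}
\pf
Let $X$, $f_0$, $f_1$ be given by Theorem \ref{main} with $k=1$, and let $L$ be
a Lipschitz constant of both functions. The range $\Sigma_i$ of $\del_Hf_i$ is
nonempty by trustworthiness.

\smallbreak
(a) Both rules apply to any pair of Lipschitz functions. At a minimizer of the
sum, each would give subgradients whose sum tends to $0$.

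\smallbreak
(b) Since $X$ has a factor $\ell_1$, it is isomorphic to $X\times\R$. In the
latter space let $A_0$ be the epigraph of $f_0$ and $A_1$ the hypograph of
$-f_1$. They meet at the origin, and any upward translation of $A_0$ makes them
disjoint. As the $f_i$ are Lipschitz, the normals have the form
$n_0=\lambda_0(x_0^*,-1)$ and $n_1=\lambda_1(x_1^*,1)$, with $\lambda_i\ge0$ and
$x_i^*\in\Sigma_i$. For $i=0,1$,
$$
\lambda_i\le\lambda_i\|x_0^*+x_1^*\|
\le\|\lambda_0x_0^*+\lambda_1x_1^*\|+L|\lambda_0-\lambda_1|
\le(L+1)\|n_0+n_1\|,
$$
while $\|n_i\|\le(L+1)\lambda_i$.

\smallbreak
(c) Put $H(x^*):=1-2\min\{1,\operatorname{dist}(x^*,\Sigma_0)\}$. Then $H=1$ on
$\Sigma_0$ and $H=-1$ on $-\Sigma_1$. Take $u(t,x):=t-f_1(x)$ and
$v(t,x):=f_0(x)-t$.
\finpf

The conditions defining sub- and supersolutions in (c) are not vacuous:
trustworthiness makes $f_0$ and $f_1$ subdifferentiable on dense sets. A
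Hamiltonian that separates two ranges of generalized gradients is also used by
Tran and Yu \cite{TY26}, in finite dimension and for nowhere differentiable
functions.

The spaces in Theorem \ref{main} are necessarily nonseparable. Nor can they be
Asplund or carry a Lipschitz G\^ateaux smooth bump. Indeed, each of these three
classes is closed under finite products and consists of trustworthy spaces for
$\del_H$ \cite{BP87,DGZ93,Fab89}, so Proposition \ref{decouple} gives (S$_k$)
there for every $k$.

{\small
\begin{thebibliography}{99}
\bibitem{BP87} J.~M. Borwein and D. Preiss, A smooth variational principle with
applications to subdifferentiability and to differentiability of convex
functions, \textit{Trans. Amer. Math. Soc.} 303 (1987), 517--527.

\bibitem{CL94} F.~H. Clarke and Yu.~S. Ledyaev, Mean value inequalities in
Hilbert space, \textit{Trans. Amer. Math. Soc.} 344 (1994), 307--324.

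\bibitem{DGZ93} R. Deville, G. Godefroy and V. Zizler, A smooth variational
principle with applications to Hamilton--Jacobi equations in infinite
dimensions, \textit{J. Funct. Anal.} 111 (1993), 197--212.

\bibitem{Fab89} M. Fabian, Subdifferentiability and trustworthiness in the light
of a new variational principle of Borwein and Preiss, \textit{Acta Univ.
Carolin. Math. Phys.} 30 (1989), no. 2, 51--56.

\bibitem{Fab97} M. Fabian, \textit{G\^ateaux Differentiability of Convex
Functions and Topology: Weak Asplund Spaces}, Wiley, New York, 1997.

\bibitem{Iof83} A.~D. Ioffe, On subdifferentiability spaces, \textit{Ann. New
York Acad. Sci.} 410 (1983), 107--119.

\bibitem{Iof98} A.~D. Ioffe, Fuzzy principles and characterization of
trustworthiness, \textit{Set-Valued Anal.} 6 (1998), 265--276.

\bibitem{Iof12} A.~D. Ioffe, On the theory of subdifferentials, \textit{Adv.
Nonlinear Anal.} 1 (2012), 47--120.

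\bibitem{JL74} W.~B. Johnson and J. Lindenstrauss, Some remarks on weakly
compactly generated Banach spaces, \textit{Israel J. Math.} 17 (1974), 219--230.

\bibitem{Kal02} O.~F.~K. Kalenda, A weak Asplund space whose dual is not in
Stegall's class, \textit{Proc. Amer. Math. Soc.} 130 (2002), 2139--2143.

\bibitem{Las01} M. Lassonde, First-order rules for nonsmooth constrained
optimization, \textit{Nonlinear Anal.} 44 (2001), 1031--1056.

\bibitem{Las18} M. Lassonde, Subdifferential stability and subdifferential sum
rules, arXiv:1812.11464.

\bibitem{MS06} W.~B. Moors and S. Somasundaram, A G\^ateaux differentiability
space that is not weak Asplund, \textit{Proc. Amer. Math. Soc.} 134 (2006),
2745--2754.

\bibitem{Myc64} J. Mycielski, Independent sets in topological algebras,
\textit{Fund. Math.} 55 (1964), 139--147.

\bibitem{NP75} I. Namioka and R.~R. Phelps, Banach spaces which are Asplund
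spaces, \textit{Duke Math. J.} 42 (1975), 735--750.

\bibitem{TY26} H.~V. Tran and Y. Yu, Pathological viscosity solutions of
Hamilton--Jacobi equations, arXiv:2610.05736.

\bibitem{Zhu98} Q.~J. Zhu, The equivalence of several basic theorems for
subdifferentials, \textit{Set-Valued Anal.} 6 (1998), 171--185.
\end{thebibliography}
}
\end{document}
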